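# Stability analysis of optimal dual control with time-dependent costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear discrete-time systems with unknown matrices, measured state and Gaussian noise. Their inputs minimize the Bayesian expectation of a quadratic cost with a summable, polynomially decaying time weight. The uncertainty set is any compact set of stabilizable and detectable plants. We prove that the optimal controller almost surely stabilizes, in the time-average sense, every plant around which the prior has at least polynomial mass. If the set is convex and the prior density lies between two positive constants, then for every plant in the set the regret at time $T$ is almost surely at most of order $\sqrt T$, up to logarithmic factors. The set need not be small, no stabilizing gain is known, and the inputs are unconstrained.

## 1. Introduction

For a known deterministic plant, stabilizability and detectability turn optimality into stability [9]. This remains true, in a weaker form, for discounted costs [16]. Benahmed et al. [2] extend the analysis to general time-dependent costs, such as those with the weight $1/(k^h+1)$, and leave the stochastic setting open. In that setting the weight is essential. Persistent noise makes the unweighted cost infinite, and any discount factor destabilizes some plant. We ask whether a slowly decaying weight restores the link between optimality and stability, even when the plant is unknown and the controller must learn it.

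Minimizing the expected cost under a prior on the plant is Feldbaum's dual control problem [7]. Its exact solution can rarely be computed, and stability and regret guarantees are usually proved for specially designed algorithms instead [1,4,19]. For the exact solution, the closest result is Hutter's [10]. He shows that the Bayes-optimal policy is self-optimizing whenever some policy is, and uses weights with a growing effective horizon. His rewards are bounded and his model class is countable, so instability cannot arise. Carruth et al. [5] treat a scalar finite-horizon problem under an assumption on the Bellman equation. Wang et al. [20] develop dynamic programming for a discounted linear-Gaussian problem, and Rantzer [17] solves a minimax variant. With a continuum of plants, Bayesian arguments normally reach only *almost every* plant [12], and for least-squares estimation the exceptional set can be nonempty [14].

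We prove that the exact dual controller stabilizes *every* plant at which the prior has polynomial mass, in any dimension and for any compact set of stabilizable and detectable plants (Theorem 1). For convex sets and densities bounded above and below, it also has regret $\sqrt T$, up to logarithms, at every plant (Theorem 2). To our knowledge, these guarantees do not appear in the literature.

As in [2], we augment the state and build Lyapunov-like functions from the value function. The new difficulty is that optimality only constrains what the controller *believes*. It believes that growth of the state by a factor $S$ has probability of order at most $S^{-2}$. But such growth reveals further digits of the parameters, so the true probability can exceed the believed one by a much higher power of $S$. We overcome this in two steps. First, at all but a few times, the controller believes that the next measurements will bring little information. Second, at those times convexity of the cost makes its planned trajectory almost deterministic, and therefore contracting.

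Section 2 fixes the notation and Section 3 poses the problem. Section 4 gives the conditions. Stability is proved in Section 5 and the regret bound in Section 6. Section 7 contains examples and Section 8 concludes.

## 2. Preliminaries

The Euclidean and Frobenius norms are written $|\cdot|$. The letters $c,C$ denote positive deterministic constants, which depend on the problem data and may change from line to line. A subscript, as in $C_N$, marks further dependence. For random sequences, $O(\cdot)$ holds almost surely (a.s.) with a constant that may be random. We set $\varphi(t):=\sqrt t\log^4t$ and $\varphi_k:=\varphi(k+3)$.

We use three standard facts [21, Chapters 11 and 12].

- A nonnegative supermartingale is a.s. bounded.
- A martingale whose conditional variances up to time $T$ sum to $O(T)$ is $O(\sqrt T\log T)$.
- For events $\mathcal E_k\in\mathcal F_{k+1}$, Lévy's extension of the Borel–Cantelli lemmas gives

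$$\sum_{k<T}\Pr(\mathcal E_k\mid\mathcal F_k)\le2\sum_{k<T}\mathbf 1_{\mathcal E_k}+O(1).\tag{1}$$

## 3. Objective

### 3.1 System and cost function

The plant is

$$x_{k+1}=Ax_k+Bu_k+\xi_k=\theta z_k+\xi_k,\tag{2}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $z_k:=(x_k,u_k)$ and $\theta:=[A\ B]$. The initial state is fixed and the $\xi_k$ are independent standard Gaussian vectors. Any known positive definite noise covariance reduces to this case by a change of coordinates. Let $p:=n+m$ and $d:=np$.

The matrix $\theta$ is unknown and has a prior distribution $\pi$ on a set $\Theta$. A *policy* selects $u_k$ from the past inputs and $x_0,\dots,x_k$, possibly at random. Given a policy, $\mathbb P^\theta$ is the law of the trajectory of plant $\theta$, and $\mathbb P$ is the joint law of $\theta\sim\pi$ and the trajectory. The cost is

$$J:=\mathbb E\sum_{k=0}^\infty w_k\,\ell(z_k),\qquad \ell(z):=x^\top Qx+u^\top Ru,\tag{3}$$

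where $Q\succeq0$, $R\succ0$ and $w_k>0$.

### 3.2 Problem formulation

An *optimal policy* is a deterministic Borel policy that minimizes (3) among all policies. One exists when $\Theta$ is compact. Indeed, augmenting $x_k$ with the clock $k$ and the statistics $\sum_{j<k}z_jz_j^\top$ and $\sum_{j<k}x_{j+1}z_j^\top$ gives a fully observed Markov decision problem [3, Chapter 10]. Its transition kernel is weakly continuous. Its stage cost is nonnegative, continuous, and tends to infinity with $|u|$ locally uniformly in the state. Such problems have a deterministic stationary optimal policy [6, Theorem 2.1].

We fix any optimal policy and let $\mathcal F_k:=\sigma(x_0,\dots,x_k)$. A subscript $k$ on a probability or an expectation means conditioning on $\mathcal F_k$, so $\mathbb P_k$ is the controller's belief at time $k$. The true plant is a fixed $\theta^\circ\in\Theta$, and $\mathbb P^\circ:=\mathbb P^{\theta^\circ}$.

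**Problem 1.** Find conditions under which, $\mathbb P^\circ$-a.s.,

$$\limsup_{T\to\infty}\frac1T\sum_{k<T}|z_k|^2<\infty,\tag{4}$$

and bound the excess cost over a controller that knows $\theta^\circ$. □

Property (4) is the usual notion of stability in stochastic adaptive control.

## 4. Detectability, stabilizability and weight conditions

**Condition 1.** The set $\Theta$ is compact. For each $[A\ B]\in\Theta$, the pair $(A,B)$ is stabilizable and the pair $(A,Q)$ is detectable. □

The algebraic Riccati equation then has a stabilizing solution $P_\theta\succeq0$, which is smooth in $\theta$ on a neighborhood of $\Theta$. Define

$$R_\theta:=R+B^\top P_\theta B,\quad K_\theta:=-R_\theta^{-1}B^\top P_\theta A,\quad F_\theta:=A+BK_\theta,\quad \ell^\star_\theta:=\operatorname{tr}P_\theta .$$

The number $\ell_\theta^\star$ is the optimal average cost for known $\theta$. The instantaneous regret is

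$$r_\theta(z):=(u-K_\theta x)^\top R_\theta(u-K_\theta x)=\ell(z)+(\theta z)^\top P_\theta\,\theta z-x^\top P_\theta x.\tag{5}$$

By compactness, $K_\theta$ is Lipschitz on $\Theta$, and there are $\lambda\in(0,1)$ and $\varepsilon_0>0$ such that

$$|(A+BK_{\theta'})^j|\le C\lambda^j\quad\text{for }j\geq 0,\ \theta,\theta'\in\Theta,\ |\theta-\theta'|\le\varepsilon_0.\tag{6}$$

**Condition 2.** There are $h>1$ and $c_w\ge1$ such that, for all $j\ge k\ge0$,

$$0\le w_k-w_{k+1}\le\frac{c_ww_{k+1}}{k+1},\qquad w_j\le c_w\Big(\frac{k+1}{j+1}\Big)^hw_k.\qquad\square$$

The weight $1/(k^h+1)$ of [2, Table 1] qualifies for every $h>1$. Condition 2 implies $\sum_{j\ge k}w_j\le C(k+1)w_k$ and $w_k\le Cw_{2k}$.

**Condition 3.** There are $c,\kappa>0$ such that $\pi(|\theta-\theta^\circ|\le\varepsilon)\ge c\,\varepsilon^\kappa$ for all $\varepsilon\in(0,1]$. □

Condition 3 holds at every point of $\Theta$ if $\Theta$ and $\pi$ are the images of a box and of its uniform distribution under a Lipschitz map. Every compact set carries a prior that satisfies it everywhere: mix the uniform distributions on minimal $2^{-i}$-nets with weights $2^{-i}$.

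The next lemma plays the role of the bound on the value function in [2, Condition 2]. Its proof combines switching control [8] with a classical likelihood estimate [11].

**Lemma 1.** Suppose Conditions 1 and 2 hold. For each $k$ there is a policy starting at time $k$, called the *reference policy*, such that for all $\theta\in\Theta$ and $x_k\in\mathbb R^n$,

$$\mathbb E^\theta\sum_{j\ge k}w_j\,r_\theta(z_j)\le Cw_k(|x_k|^2+\varphi_k).\qquad\square$$

**Proof.** *Construction.* List the gains $K_{\theta'}$ for $\theta'$ in a finite $\varepsilon_0$-net of $\Theta$. The policy works in rounds and uses large integers $H$ and $t_0$, chosen in this order. Consider a round that starts at time $s$ in state $x$, and let $t:=s+t_0$. The round has two phases.

1. For $\lceil\sqrt t\rceil$ steps, apply $u_j=Kx_j+\zeta_j$, with $\zeta_j$ independent standard Gaussian vectors. Let $\hat\theta$ be the minimum-norm maximizer over $\Theta$ of the likelihood of these data, with ties broken lexicographically.
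2. For $Ht$ steps, apply $u_j=Kx_j$, with $K_{\hat\theta}$ placed at the head of the list.

In each phase, $K$ runs through the list. A gain first used at time $i$ is rejected at the first $j$ with $|x_j|>c_1(\lambda^{j-i}|x_i|+\log t)$, and is replaced at time $j+1$. If the list is exhausted, the round ends.

Let $\xi^*$ be the largest of the $|\xi_j|,|\zeta_j|$ over the maximal duration of the round, and let $\Omega:=\{\xi^*\le\log t\}$. For large $t_0$, Gaussian tails give

$$\mathbb E^\theta[(1+\xi^*)^2\mathbf 1_{\Omega^c}]\le t^{-2}.\tag{7}$$

By (6), we can fix $c_1\ge1$ so that, on $\Omega$, no gain $K_{\theta'}$ with $|\theta'-\theta|\le\varepsilon_0$ is rejected. On $\Omega$ the round therefore has full length. In all cases, the number of gain changes is bounded, and one step multiplies $|x_j|+\xi^*$ by at most a constant. Hence, up to the end of the round,

$$|x_j|\le C(\lambda^{j-s}|x|+\log t+\xi^*),\tag{8}$$

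with $C$ independent of $H$ and $t_0$.

*Identification.* Suppose $|x|<t$ and put $\varepsilon_t:=t^{-1/4}\log t$. For this estimate we let phase 1 keep the last gain instead of stopping, which changes nothing on $\Omega$. Let $L(\theta')$ be the likelihood ratio of $\theta'$ against $\theta$ in phase 1. Expanding the squares gives

$$\sqrt{L(\theta')}=L\big(\tfrac{\theta+\theta'}2\big)\exp\Big(-\tfrac18\sum_j|(\theta'-\theta)z_j|^2\Big).\tag{9}$$

The gain used at time $j>s$ is known at time $j-1$. So, for any plant, $z_j$ is Gaussian with covariance at least $cI$ given the history up to $u_{j-1}$. Changing measure to the midpoint plant yields, for $|\theta'-\theta|\ge\varepsilon_t/2$,

$$\mathbb E^\theta\sqrt{L(\theta')}\le(1+c|\theta'-\theta|^2)^{-(\sqrt t-1)/2}\le e^{-c\log^2t}.$$

On $\Omega$, (8) bounds the gradient of $\log L$ near $\Theta$ by $Ct^3$. As $L(\hat\theta)\ge1$, we get $L\ge c$ on the ball of radius $t^{-3}$ around $\hat\theta$. Apply Markov's inequality to the integral of $\sqrt L$ over $\{\varepsilon_t/2\le|\theta'-\theta|\le1+\operatorname{diam}\Theta\}$. This gives

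$$\mathbb P^\theta(\Omega,\ |\hat\theta-\theta|>\varepsilon_t)\le Ct^{3d}e^{-c\log^2t}\le1/t.\tag{10}$$

*Regret of a round.* Let $Y:=|x|^2+\varphi(t)$. By (7) and (8), phase 1 has expected regret at most $CY$. The regret of phase 2 is always at most $C(|x|^2+Ht(\log t+\xi^*)^2)$. If $|x|\ge t$, this has expectation at most $C_HY$. If $|x|<t$, then on $\Omega\cap\{|\hat\theta-\theta|\le\varepsilon_t\}$ the gain $K_{\hat\theta}$ is kept, and the regret is at most $C\varepsilon_t^2(|x|^2+Ht\log^2t)\le C_HY$. By (7) and (10), the complement of this event contributes at most $C_HY$. The expected weighted regret of the round is thus at most $C_Hw_sY$.

*Summation.* Let $s'$ and $Y'$ refer to the next round. Its parameter $t'$ satisfies $t'\le(H+2)t$, so $\varphi(t')\le(H+2)\varphi(t)$. On $\Omega$ we have $s'+1\ge H(s+1)$, and Condition 2 and (8) give $w_{s'}Y'\le CH^{1-h}w_sY$. By (7), the event $\Omega^c$ contributes at most $C_Ht^{-2}w_sY$ to the expectation of $w_{s'}Y'$. Taking $H$ and then $t_0$ large gives $\mathbb E^\theta[w_{s'}Y']\le w_sY/2$. Summing over the rounds proves the lemma. ∎

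The reference policy is used only for comparison. The optimal policy need not resemble it.

## 5. Stability properties

Conditions 1–3 are assumed throughout this section.

### 5.1 Lyapunov-like functions and their properties

Along the optimal trajectory, define

$$\rho_k:=\mathbb E_kr_\theta(z_k),\qquad \Delta_k:=\frac1{w_k}\mathbb E_k\sum_{j\ge k}w_jr_\theta(z_j),\qquad V_k:=\frac1{w_k}\mathbb E_k\sum_{j\ge k}w_j(\ell(z_j)-\ell_\theta^\star).$$

Let $S_\theta$ solve $F_\theta^\top S_\theta F_\theta-S_\theta=-2I$, and put $W_k:=\mathbb E_k[x_k^\top S_\theta x_k]$. Since $x_{k+1}=F_\theta x_k+B(u_k-K_\theta x_k)+\xi_k$, Young's inequality gives

$$\mathbb E_kW_{k+1}\le W_k-|x_k|^2+C(1+\rho_k),\qquad |u_k|^2\le C(|x_k|^2+\rho_k).\tag{11}$$

The constants in (11) depend only on $\Theta,Q,R$.

A *deviation at time $k$* is a policy that agrees with the optimal one before $k$ and has finite conditional second moments afterwards. Primes denote its trajectory and the associated quantities. The optimal cost is finite by Lemma 1 and (12) below. Hence $V_k\le V_k'$ a.s., since otherwise deviating on $\{V_k'<V_k\}$ would lower $J$. Comparing with a reference policy at each time is also the starting point of [10].

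**Proposition 1.** The following hold a.s.

(i) For each deviation at time $k$, $\Delta_k\le\Delta_k'+C(1+|x_k|^2/(k+1))$.

(ii) $|V_k|+\Delta_k+|u_k|^2\le C(|x_k|^2+\varphi_k)$.

(iii) For $1\le N\le\sqrt k$, $\mathbb E_k|z_{k+N}|^2\le C(|x_k|^2/N+\varphi_k)$. □

**Proof.** Let $a_j:=\mathbb E_k[x_j^\top P_\theta x_j]$. For any policy with finite second moments, (5) and summation by parts give

$$\mathbb E_k\sum_{j=k}^{T-1}w_j\big(\ell(z_j)-\ell_\theta^\star-r_\theta(z_j)\big)=w_ka_k-\sum_{j=k}^{T-1}(w_j-w_{j+1})a_{j+1}-w_Ta_T.\tag{12}$$

In particular, $V_k'\le a_k+\Delta'_k$. Deviating to the reference policy shows that $V_k\le C(|x_k|^2+\varphi_k)$.

By detectability and compactness, there are bounded matrices $\Gamma_\theta$ such that the powers of $A-\Gamma_\theta Q$ decay exponentially, uniformly on $\Theta$. Write

$$x_{j+1}=(A-\Gamma_\theta Q)x_j+\Gamma_\theta Qx_j+Bu_j+\xi_j.$$

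As $w$ is nonincreasing and $|Qx|^2+|u|^2\le C\ell(z)$, the optimal trajectory satisfies

$$\mathbb E_k\sum_{j\ge k}w_j|x_j|^2\le Cw_k|x_k|^2+C\,\mathbb E_k\sum_{j\ge k}w_j(\ell(z_j)+1)\le Cw_k(|x_k|^2+k+1).$$

Thus $w_Ta_T\to0$, and (12) with Condition 2 gives $V_k\ge a_k+\Delta_k-C(1+|x_k|^2/(k+1))$. This proves (i). Item (ii) follows from Lemma 1, (11) and $\rho_k\le\Delta_k$.

For $k\le i\le k+N$, sum (11) from $i$ to $k+N$. Using (ii) and $w_k\le Cw_{2k}$, we obtain

$$\mathbb E_i\sum_{j=i}^{k+N}|x_j|^2\le C(|x_i|^2+\varphi_k).$$

Keep only the last term on the left, apply $\mathbb E_k$ and sum over $i$. Then use the same bound with $i=k$ on the right. This gives $N\,\mathbb E_k|x_{k+N}|^2\le C(|x_k|^2+N\varphi_k)$, and (iii) follows from (ii). ∎

Proposition 1 describes the controller's belief. We next relate this belief to the true plant.

### 5.2 From the belief to the true plant

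Let $\tilde\theta:=\theta-\theta^\circ$ and $\xi_j^\circ:=x_{j+1}-\theta^\circ z_j$. Define

$$L_k(\theta):=\exp\sum_{j<k}\Big(\xi_j^{\circ\top}\tilde\theta z_j-\tfrac12|\tilde\theta z_j|^2\Big),\qquad D_k:=\int L_k\,d\pi.$$

The posterior is $L_k\,d\pi/D_k$, and $D_k$ is the density of $\mathbb P$ with respect to $\mathbb P^\circ$ on $\mathcal F_k$. The two laws have the same null sets in $\mathcal F_k$, so Proposition 1 holds $\mathbb P^\circ$-a.s. From now on, "a.s." and $O(\cdot)$ refer to $\mathbb P^\circ$. Put

$$G_k:=I+\sum_{j<k}z_jz_j^\top,\qquad \beta_k:=\mathbb E_k\operatorname{tr}(\tilde\theta G_k\tilde\theta^\top),\qquad \mathcal N_k:=\log\Big(k+3+\max_{j\le k}|z_j|\Big).$$

By Proposition 1(ii) and the Borel–Cantelli lemma, a.s. for all large $k$,

$$|\xi_k^\circ|^2\le\varphi_k,\qquad |z_{k+1}|\le C(|x_k|+\sqrt{\varphi_k}).\tag{13}$$

In particular, $\mathcal N_{k+1}\le\mathcal N_k+O(1)$.

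**Lemma 2.** The following hold.

(i) $D_k\ge e^{-C\mathcal N_k}$. Every positive $\mathbb P$-supermartingale $(M_k,\mathcal F_k)$, indexed by any deterministic set of times, satisfies $\log M_k\le C\mathcal N_k+O(1)$, with $C$ independent of $M$.

(ii) If $U_k\ge0$ is adapted and $\mathbb E_kU_{k+1}<\infty$, then
$$\sum_{k<T}\frac{U_k-\mathbb E_kU_{k+1}}{1+U_k}\le C\mathcal N_T+O(1).$$

(iii) For each closed ball $\mathcal B\supset\Theta$, $\log\max_{\mathcal B}L_k=O(\mathcal N_k)$. Moreover, $\beta_k=O(\mathcal N_k)$. □

**Proof.** The gradient of $\log L_k$ is $\sum_{j<k}(x_{j+1}-\theta z_j)z_j^\top$. On bounded sets its norm is at most $Ce^{3\mathcal N_k}$.

(i) As in Bayesian consistency proofs [18], restrict the integral defining $D_k$ to $|\tilde\theta|\le e^{-3\mathcal N_k}$. There $L_k\ge c$, and Condition 3 gives the lower bound. The second claim follows because $M_kD_k$ is a $\mathbb P^\circ$-supermartingale, hence bounded.

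(ii) The product $M_T:=\prod_{k<T}(1+U_{k+1})/(1+\mathbb E_kU_{k+1})$ is a $\mathbb P$-martingale, and

$$\log M_T\ge-\log(1+U_0)+\sum_{k<T}\log\frac{1+U_k}{1+\mathbb E_kU_{k+1}}.$$

Apply (i) and the inequality $\log y\ge1-1/y$.

(iii) The $\mathbb P^\circ$-martingale $\int_{\mathcal B}L_k\,d\theta$ is bounded. Shrinking $\mathcal B$ towards a maximizer of $L_k$ by the factor $e^{-3\mathcal N_k}$ gives $\max_{\mathcal B}L_k\le Ce^{3d\mathcal N_k}\int_{\mathcal B}L_k\,d\theta$. This proves the first claim. Jensen's inequality and identity (9) give

$$\exp\Big(\tfrac14\mathbb E_k\sum_{j<k}|\tilde\theta z_j|^2\Big)\le\frac{(\max_{\mathcal B}L_k)^2}{D_k},$$

which proves the second. ∎

Consider events $\mathcal E_k^\Lambda$ that depend on a parameter $\Lambda$. We call them *rare* if, for each $\varepsilon>0$ and all sufficiently large $\Lambda$,

$$\#\{k<T:\mathcal E_k^\Lambda\text{ occurs}\}\le\varepsilon\mathcal N_T+O(1).$$

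The threshold on $\Lambda$ must be deterministic. By (13), a fixed shift of the time index preserves rarity.

**Lemma 3.** Let $X_k:=\mathbb E_k|\tilde\theta z_k|^2$. The events $\{X_k>\Lambda\}$ are rare. □

**Proof.** Consider the positive definite $p\times p$ matrices

$$\Sigma_k:=\int L_k(\theta)\big(\tilde\theta^\top\tilde\theta+e^{-2\mathcal N_k}I\big)\,d\pi .$$

As $\mathcal N_k$ is nondecreasing, $\mathbb E_k^\circ\Sigma_{k+1}\preceq\Sigma_k$. The function $\psi:=\det^{1/(4p)}$ is concave and increasing on positive definite matrices. Hence $\mathbb E^\circ_k\psi(\Sigma_{k+1})\le\psi(\Sigma_k)$.

We have $L_{k+1}\le L_k\exp(|\xi_k^\circ|^2-|\tilde\theta z_k|^2/4)$. Also $|z_k|\le e^{\mathcal N_k}$, and $(1+y)e^{-y/4}\le2$ for $y\geq0$. Therefore

$$\Sigma_{k+1}\preceq e^{|\xi_k^\circ|^2}\Sigma_k,\qquad z_k^\top\Sigma_{k+1}z_k\le2e^{|\xi_k^\circ|^2}D_k,\qquad z_k^\top\Sigma_kz_k\ge D_kX_k.$$

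So every eigenvalue of $\Sigma_k^{-1}\Sigma_{k+1}$ is at most $e^{|\xi_k^\circ|^2}$, and on $\{X_k>\Lambda\}$ the smallest is at most $2e^{|\xi_k^\circ|^2}/\Lambda$. Since $\mathbb E^\circ e^{|\xi_k^\circ|^2/4}=2^{n/2}$, on that event

$$\mathbb E_k^\circ\psi(\Sigma_{k+1})\le a_\Lambda\psi(\Sigma_k),\qquad a_\Lambda:=2^{n/2}(2/\Lambda)^{1/(4p)}.$$

Let $n_T:=\#\{k<T:X_k>\Lambda\}$. Then $a_\Lambda^{-n_T}\psi(\Sigma_T)$ is a positive $\mathbb P^\circ$-supermartingale, hence bounded. By Lemma 2(i), $\Sigma_T\succeq e^{-C\mathcal N_T}I$. Thus $n_T\log(1/a_\Lambda)\le C\mathcal N_T+O(1)$, and $a_\Lambda\to0$ as $\Lambda\to\infty$. ∎

Lemma 3 lets us pass in the opposite direction, from the true trajectory to the belief. What rarely happens is rarely believed likely.

**Lemma 4.** Fix $N\ge1$ and $\delta>0$. If the events $\mathcal E_k^\Lambda\in\mathcal F_{k+N}$ are rare, then so are the events $\{\mathbb P_k(\mathcal E_k^\Lambda)>\delta\}$. □

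**Proof.** Let $N=1$. Suppose $X_k\le\Lambda'$ and $\mathbb P_k(\mathcal E_k^\Lambda)>\delta$. By Markov's inequality, the posterior gives mass at least $1-\delta/2$ to $\{|\tilde\theta z_k|^2\le2\Lambda'/\delta\}$. Some $\theta$ in this set therefore has $\mathbb P_k^\theta(\mathcal E_k^\Lambda)\ge\delta/2$. The Cauchy–Schwarz inequality gives

$$\mathbb P_k^\theta(\mathcal E_k^\Lambda)^2\le e^{|\tilde\theta z_k|^2}\,\mathbb P_k^\circ(\mathcal E_k^\Lambda).$$

Hence $\mathbb P_k^\circ(\mathcal E_k^\Lambda)\ge\delta':=\frac{\delta^2}4e^{-2\Lambda'/\delta}$. By (1), counting over $k<T$,

$$\#\{\mathbb P_k(\mathcal E_k^\Lambda)>\delta\}\le\#\{X_k>\Lambda'\}+\frac2{\delta'}\#\{\mathcal E_k^\Lambda\text{ occurs}\}+O(1).$$

Choose first $\Lambda'$ by Lemma 3, and then $\Lambda$.

For $N>1$, the events $\bar{\mathcal E}_k^\Lambda:=\{\mathbb P_{k+N-1}(\mathcal E_k^\Lambda)>\delta/2\}$ belong to $\mathcal F_{k+N-1}$ and are rare by the first case. Since $\mathbb P_k(\mathcal E_k^\Lambda)\le\delta/2+\mathbb P_k(\bar{\mathcal E}_k^\Lambda)$, induction on $N$ completes the proof. ∎

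We apply this to the event that the next $N$ steps are informative,

$$\mathcal I_k^\Lambda:=\{\det G_{k+N}>\Lambda\det G_k\}.$$

These events are rare by the usual determinant count [13], namely

$$\sum_{k<T}\log\frac{\det G_{k+N}}{\det G_k}\le N\log\det G_{T+N}\le CN\mathcal N_{T+N}.$$

So the events $\{\mathbb P_k(\mathcal I_k^\Lambda)>\delta\}$ are rare for every $N$ and $\delta$.

### 5.3 Almost sure stability

Fix $b\in(1/2,1)$. We say that the state is *large* on the event

$$\mathcal H_k:=\{|x_k|^2\ge k^b(1+\beta_k)\}.$$

The essential point in the next proposition is that $N_0$ does not depend on $\eta$.

**Proposition 2.** There is an integer $N_0$ with the following property. For each $\eta>0$ there are $N\ge N_0$ and $\delta\in(0,1)$ such that, for each $\Lambda$ and all $k$ above a deterministic threshold,

$$\mathbb P_k\big(|x_{k+N_0}|>e^{-1}|x_k|\big)\le\eta\quad\text{on }\mathcal H_k\cap\{\mathbb P_k(\mathcal I_k^\Lambda)\le\delta\}.\qquad\square$$

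**Proof.** Work on the stated event, with $k$ large in terms of $N,\delta,\Lambda$. Let $s:=|x_k|$ and $\bar z_j=(\bar x_j,\bar u_j):=\mathbb E_kz_j$. Since $\varphi_k/s^2\le\varphi_k/k^b\to0$, Proposition 1 gives

$$\mathbb E_k|z_j|^2\le Cs^2\quad(k\le j\le k+N),\qquad \mathbb E_k|x_{k+N}|^2\le Cs^2/N.\tag{14}$$

It also lets us fix $N_0$ so that $|\bar x_{k+N_0}|\le s/6$.

*The mean trajectory is almost feasible.* Let $k\le j<k+N$. Outside $\mathcal I_k^\Lambda$,

$$1+z_j^\top G_k^{-1}z_j=\frac{\det(G_k+z_jz_j^\top)}{\det G_k}\le\Lambda.$$

Split $z_j$ into its parts on $\mathcal I_k^\Lambda$ and on the complement. By (14) and the Cauchy–Schwarz inequality, the first part has conditional mean norm at most $C\sqrt\delta s$. The second part lies in the convex set $\{z:z^\top G_k^{-1}z\le\Lambda\}$, and so does its conditional mean. On that set, $|\tilde\theta z|^2\le\Lambda\operatorname{tr}(\tilde\theta G_k\tilde\theta^\top)$. Consequently,

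$$|\mathbb E_k[\tilde\theta z_j]|+\big(\mathbb E_k|\tilde\theta\bar z_j|^2\big)^{1/2}\le2\sqrt{\Lambda\beta_k}+C\sqrt\delta s\le C\sqrt\delta s.\tag{15}$$

The last step uses $\beta_k\le s^2/k^b$.

Consider the deviation that applies $\bar u_k,\dots,\bar u_{k+N-1}$ and then the reference policy. Drive it with the same $\theta$ and the same noise as the optimal trajectory. Since $\bar x_{j+1}=\theta^\circ\bar z_j+\mathbb E_k[\tilde\theta z_j]$, we have

$$x_{j+1}'-\bar x_{j+1}=A(x_j'-\bar x_j)+\tilde\theta\bar z_j-\mathbb E_k[\tilde\theta z_j]+\xi_j.$$

As $x'_k=\bar x_k$ and $\delta s^2\ge1$, (15) yields

$$\mathbb E_k|x_j'-\bar x_j|^2\le C_N\delta s^2\qquad(k\le j\le k+N).\tag{16}$$

*The optimal inputs are almost deterministic.* Split both sides of $V_k\le V'_k$ at time $k+N$. Bound the tail of the deviation by Lemma 1 and (12), and the optimal tail by Proposition 1(ii). This gives

$$\sum_{j=k}^{k+N-1}\frac{w_j}{w_k}\,\mathbb E_k\big[\ell(z_j)-\ell(x_j',\bar u_j)\big]\le C\,\mathbb E_k\big[|x_{k+N}|^2+|x'_{k+N}|^2\big]+C\varphi_{k+N}.$$

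By (14) and (16), the right side is at most $(C/N+C_N\delta)s^2$, and $\mathbb E_k\ell(x_j',\bar u_j)\le\ell(\bar z_j)+C_N\sqrt\delta s^2$. On the other hand,

$$\mathbb E_k\ell(z_j)=\ell(\bar z_j)+\mathbb E_k\ell(z_j-\bar z_j).$$

Since $R\succ0$ and $w_j\ge cw_k$, we conclude that

$$\sum_{j=k}^{k+N-1}\mathbb E_k|u_j-\bar u_j|^2\le(C/N+C_N\sqrt\delta)s^2.$$

Finally, $x_{k+N_0}-x'_{k+N_0}=\sum_{j=k}^{k+N_0-1}A^{k+N_0-1-j}B(u_j-\bar u_j)$, and $N_0$ is fixed. Together with (16), this gives

$$\mathbb E_k|x_{k+N_0}-\bar x_{k+N_0}|^2\le(C/N+C_N\sqrt\delta)s^2.$$

Choose $N$ large and then $\delta$ small. As $e^{-1}>1/6$, Chebyshev's inequality proves the claim. ∎

We can now state the main result.

**Theorem 1.** Suppose Conditions 1 and 2 hold, and let $\theta^\circ\in\Theta$ satisfy Condition 3. Under any optimal policy, the following hold $\mathbb P^\circ$-a.s.

(i) $|z_k|=O(k^{1/4+\varepsilon})$ for every $\varepsilon>0$.

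(ii) $\limsup_{T\to\infty}\frac1T\sum_{k<T}|z_k|^2\le C$, where $C$ depends only on $\Theta,Q,R$. □

**Proof.** (i) Let $q$ be large. Take $N$ and $\delta$ from Proposition 2 with $\eta=e^{-q}$. By Lemma 4, we can fix $\Lambda$ so that the events $\mathcal R_k:=\{\mathbb P_k(\mathcal I_k^\Lambda)>\delta\}$ satisfy

$$\#\{k<T:\mathcal R_k\text{ occurs}\}\le\mathcal N_T/q+O(1).\tag{17}$$

Let $t_i:=iN_0$, and let $Z_i$ be the indicator of

$$\mathcal H_{t_i}\cap\mathcal R_{t_i}^c\cap\{|x_{t_{i+1}}|>e^{-1}|x_{t_i}|\}.$$

By Proposition 2, $\mathbb E_{t_i}e^{qZ_i-1}\le2/e<1$ for all $i$ above some deterministic $i_0\geq1$. Hence

$$M_l:=\sum_{i\ge i_0}i^{-2}\exp\sum_{i\le j<l}(qZ_j-1)$$

is a positive $\mathbb P$-supermartingale for $(\mathcal F_{t_l})$, where empty sums are zero. By Lemma 2(i), uniformly in $i_0\le i\le l$,

$$q\sum_{i\le j<l}Z_j\le l-i+C\mathcal N_{t_l}+O(1).\tag{18}$$

Here and in the rest of the proof, $C$ does not depend on $q$.

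By (13), there are a deterministic $c_2$ and a random index $i_1\ge i_0$ such that, for $j\geq i_1$ and on $\mathcal H_{t_j}$,

$$|x_{t_{j+1}}|\le|x_{t_j}|\exp\big(-1+c_2(Z_j+\mathbf 1_{\mathcal R_{t_j}})\big).\tag{19}$$

Given $l\ge i_1$, let $i\in[i_1,l]$ be the smallest index such that $\mathcal H_{t_j}$ holds for all $i\le j<l$. Either $i=i_1$, or the state is not large at time $t_{i-1}$. In both cases, (13) and Lemma 2(iii) give $|x_{t_i}|^2=O(t_l^b\mathcal N_{t_l})$.

Multiply (19) over $i\le j<l$ and use (17) and (18). For $q\ge c_2$, the terms in $l-i$ have a nonpositive sum, so

$$|x_{t_l}|=O\big(t_l^{b/2}e^{C\mathcal N_{t_l}/q}\big).$$

By Proposition 1(ii) and (13), it follows that $\max_{j\le k}|z_j|=O(k^{b/2}e^{C\mathcal N_k/q})$. Take $q$ so large that $b/2+C/q<1$. The definition of $\mathcal N_k$ then forces $\mathcal N_k\le\log k+O(1)$, and so $|z_k|=O(k^{b/2+C/q})$. Letting $b\downarrow1/2$ and $q\to\infty$ along sequences proves (i).

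(ii) We have $w_k\Delta_k=w_k\rho_k+w_{k+1}\mathbb E_k\Delta_{k+1}$. Condition 2 thus gives $\Delta_k-\mathbb E_k\Delta_{k+1}\ge\rho_k-c_w\Delta_k/(k+1)$. Applying Lemma 2(ii) with $U_k=\Delta_k$, and then Proposition 1(ii), yields

$$\sum_{k<T}\rho_k=O\Big(\big(\varphi_T+\max_{k<T}|x_k|^2\big)\log T\Big).\tag{20}$$

By (i), this is $O(T^{2/3})$.

Now take $U_k:=W_k/(k+1)^{3/4}$, which tends to zero by (i). Lemma 2(ii) and (11) give

$$\sum_{k<T}\frac{|x_k|^2}{(k+1)^{3/4}(1+U_k)}\le C\sum_{k<T}\frac{1+\rho_k}{(k+1)^{3/4}}+O(\log T)\le CT^{1/4}+O(\log T).$$

Hence $\limsup\frac1T\sum_{k<T}|x_k|^2\le C$. The second inequality in (11) gives the same bound for the inputs. The constants come from (11) alone. ∎

Theorem 1 requires neither smoothness of the prior nor connectedness of $\Theta$. The sign of the input gain, for instance, may be unknown. A single weight, such as $1/(k^2+1)$, serves for all uncertainty sets satisfying Condition 1.

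## 6. Self-tuning and regret

To compare the optimal policy with the regulator of the true plant, we strengthen Condition 3.

**Condition 4.** The set $\Theta$ is convex. With respect to Lebesgue measure on its affine hull, $\pi$ has a density that lies between two positive constants on $\Theta$. □

Shrinking $\Theta$ towards $\theta^\circ$ shows that Condition 3 then holds at every $\theta^\circ\in\Theta$. The next lemma bounds the regret at any sufficiently likely plant by the posterior regret $\rho_k$. Its use of a chain of ideals follows an idea of Novikov and Yakovenko [15].

**Lemma 5.** Suppose Conditions 1 and 4 hold. There is an integer $\mu$ such that, whenever $\theta_1\in\Theta$, $t\ge1$ and $L_k(\theta_1)\ge e^{-t}\max_\Theta L_k$,

$$|u_k-K_{\theta_1}x_k|^2\le Ct^{2\mu}\rho_k.\qquad\square$$

**Proof.** Let $\partial$ denote differentiation in $\theta$ along a matrix $v$. Let $\mathcal A$ be the algebra of functions of $(\theta,v,z)$ generated by the entries of $\theta,v,z,P_\theta$ and by $1/\det R_\theta$ and $1/\det(I-F_\theta\otimes F_\theta)$. It contains the entries of $K_\theta$. Differentiating the Riccati equation gives

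$$\partial P_\theta=F_\theta^\top(\partial P_\theta)F_\theta+E^\top P_\theta F_\theta+F_\theta^\top P_\theta E,\qquad E:=v\begin{bmatrix}I\\K_\theta\end{bmatrix}.$$

By Cramer's rule, $\partial\mathcal A\subset\mathcal A$.

Let $g\in\mathcal A$ be an entry of $u-K_\theta x$. By Hilbert's basis theorem, the chain of ideals $(g,\partial g,\dots,\partial^ig)$ is eventually constant. Hence $\partial^\mu g=\sum_{i<\mu}a_i\partial^ig$ with $a_i\in\mathcal A$, for some $\mu\geq1$ common to all entries. The $a_i$ are bounded for $\theta\in\Theta$, $|v|\le\operatorname{diam}\Theta$ and $|z|\le1$.

Fix $z=z_k$ and $\theta\in\Theta$. Put $\theta(\alpha):=\theta_1+\alpha(\theta-\theta_1)$ and $y(\alpha):=g(\theta(\alpha))$. As $g$ is linear in $z$, we get $|y^{(\mu)}|\le C\max_{i<\mu}|y^{(i)}|$ on $[0,1]$, whatever the size of $z$. Let $y^*:=\max_{i<\mu}|y^{(i)}(1)|$. By Grönwall's inequality, $|y^{(i)}|\le Cy^*$ on $[0,1]$ for $i\le\mu$.

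On $[1-\delta,1]$, the Taylor polynomial of $y$ at $1$ of degree $\mu-1$ has root mean square at least $c\delta^{\mu-1}y^*$, by equivalence of norms on polynomials. The remainder is at most $C\delta^\mu y^*$. So there is $\delta_0\in(0,1/2]$ such that, for $\delta\le\delta_0$,

$$g(\theta_1)^2\le C\delta^{-2\mu}\,\frac1\delta\int_{1-\delta}^1g(\theta(\alpha))^2\,d\alpha.\tag{21}$$

Take $\delta=\delta_0/t$. Since $L_k$ is log-concave, for $\alpha\in[1-\delta,1]$ we have

$$L_k(\theta(\alpha))\ge L_k(\theta)^\alpha L_k(\theta_1)^{1-\alpha}\ge e^{-1}L_k(\theta).$$

Multiply (21) by $L_k(\theta)$ and integrate over $\Theta$. The map $\theta\mapsto\theta(\alpha)$ sends $\Theta$ into itself and has Jacobian at least $2^{-d}$. Therefore

$$g(\theta_1)^2\int_\Theta L_k\,d\theta\le Ct^{2\mu}\int_\Theta g^2L_k\,d\theta.$$

The bounds on the density of $\pi$ complete the proof. ∎

**Theorem 2.** Suppose Conditions 1, 2 and 4 hold. There is $\nu>0$ such that, under any optimal policy and for every $\theta^\circ\in\Theta$, $\mathbb P^\circ$-a.s.,

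$$\sum_{k<T}|u_k-K_{\theta^\circ}x_k|^2=O(\sqrt T\log^\nu T),\qquad \sum_{k<T}\ell(z_k)=T\ell^\star_{\theta^\circ}+O(\sqrt T\log^\nu T).\qquad\square$$

**Proof.** Write $K^\circ,F^\circ,P^\circ$ for the matrices at $\theta^\circ$. By Theorem 1, $\mathcal N_k=O(\log k)$. Let

$$\Theta_k:=\{\theta\in\Theta:\operatorname{tr}(\tilde\theta G_k\tilde\theta^\top)\le\log^2k\}.$$

This set contains $\theta^\circ$. Its posterior mass tends to one, by Markov's inequality and Lemma 2(iii). For $\theta\in\Theta_k$ and $j\le k$,

$$\log L_j(\theta)=-\sum_{i<j}|\tilde\theta z_i|^2-\log L_j(2\theta^\circ-\theta)\ge-O(\log^2k),$$

again by Lemma 2(iii). Lemma 5 thus applies with $t=O(\log^2k)$, and

$$\sup_{\theta\in\Theta_k}\sum_{j<k}|u_j-K_\theta x_j|^2=O\Big(\log^{4\mu}k\sum_{j<k}\rho_j\Big).\tag{22}$$

By (20) and Theorem 1(i), the right side is $o(k)$.

*The gain is learned.* By (22) at $\theta^\circ$, the state differs from the solution of $x^\circ_{j+1}=F^\circ x^\circ_j+\xi_j^\circ$ by a sequence whose squares sum to $o(k)$ up to time $k$. The empirical covariance of $x^\circ$ converges to a matrix that is at least $I$. Hence $\sum_{j<k}x_jx_j^\top\succeq kI/2$ for large $k$. Applying (22) to both $\theta$ and $\theta^\circ$ now gives $\sup_{\Theta_k}|K_\theta-K^\circ|\to0$. Therefore

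$$\chi_k:=\mathbb E_k|K_\theta-K^\circ|^2\to0.$$

*A sharper state bound.* Consider the deviation that applies the fixed gain $K^\circ$ for $N$ steps and then the reference policy. By (6), $|(A+BK^\circ)^N|\le C\lambda^N+C_N|K_\theta-K^\circ|$. With Lemma 1, this gives

$$\Delta_k'\le(C\lambda^{2N}+C_N\chi_k)|x_k|^2+C_N\varphi_k.$$

Proposition 1(i) then shows that, for large $k$,

$$|u_k-K^\circ x_k|^2\le C\rho_k+2\chi_k|x_k|^2\le C\lambda^{2N}|x_k|^2+C_N\varphi_k.$$

Choose a norm in which $F^\circ$ is a strict contraction, and take $N$ large. By (13), in this norm the state eventually contracts at each step up to an error $C_N\sqrt{\varphi_k}$. Thus $|x_k|^2=O(\varphi_k)$. Substituting in (20) and (22) proves the first claim with $\nu=4\mu+5$.

*The realized cost.* By (5),

$$\ell(z_k)-\ell^\star_{\theta^\circ}=r_{\theta^\circ}(z_k)+x_k^\top P^\circ x_k-x_{k+1}^\top P^\circ x_{k+1}+\big[2\xi_k^{\circ\top}P^\circ\theta^\circ z_k+\xi_k^{\circ\top}P^\circ\xi_k^\circ-\operatorname{tr}P^\circ\big].$$

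The bracket is a $\mathbb P^\circ$-martingale difference, and its conditional variances sum to $O(T)$ by Theorem 1(ii). Its sum is therefore $O(\sqrt T\log T)$. The middle terms telescope to $O(\varphi_T)$. This proves the second claim. ∎

The order $\sqrt T$ is that of the lower bound on expected regret in [19]. The controller attains it, up to logarithms, with no added probing signal: the exploration comes from minimizing (3).

## 7. Examples

### 7.1 Scalar plant with unknown control direction

Let $n=m=1$, $Q,R>0$ and $\bar a>1$. Take the uniform prior on

$$\Theta=[-\bar a,\bar a]\times\big([-2,-1]\cup[1,2]\big)$$

and $w_k=1/(k^2+1)$. No fixed gain stabilizes all these plants. By Theorem 1, the optimal policy stabilizes each of them, however large $\bar a$ is. With the uniform prior on $[-\bar a,\bar a]\times[1,2]$ there is still no common stabilizing gain, and Theorem 2 applies.

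Condition 2 cannot be replaced by a discount $w_k=\gamma^k$, for any $\gamma\in(0,1)$. Take the known plant $A=\gamma^{-1/4}$, $B=1$, with $R=1$. Comparison with the zero input bounds the discounted Riccati solution by $P\le Q/(1-\sqrt\gamma)$. The optimal closed-loop coefficient $A/(1+\gamma P)$ then exceeds one for small $Q>0$.

### 7.2 Inverted pendulum with unknown parameters

Linearize the pendulum of [2, Section 7.2] at the upright position. With sampling period $\tau>0$,

$$A=\begin{bmatrix}1&\tau\\ \tau a_1&1-\tau a_2\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \tau a_3\end{bmatrix}.$$

Add noise as in (2), let $Q\succ0$, and let $(a_1,a_2,a_3)$ be uniform on a compact box with $a_3>0$. Each plant is controllable, and $\Theta$ is a convex set in a three-dimensional affine space. For any weight satisfying Condition 2, both theorems hold at every parameter value, including those on the boundary of the box.

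## 8. Conclusion

With a summable polynomial time weight, the exact dual controller stabilizes every plant at which the prior has polynomial mass, on any compact set of stabilizable and detectable linear plants. On convex sets with a density bounded above and below, it also tunes itself to each plant, with regret $\sqrt T$ up to logarithms. These results are asymptotic, and they assume a measured state and Gaussian noise of known covariance. We do not know whether Condition 3 can be weakened to $\theta^\circ$ lying in the support of the prior. Nonlinear plants also remain open, since Proposition 2 uses linearity.
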